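# Mini-batch size one without weak convexity: the ball versus the cube

Claude

*Autonomous unpublished manuscript*

**Abstract.** With mini-batch size 1 and constant moment parameters, AMSGrad finds near-stationary points of a weakly convex function over any closed convex set at the rate $\tilde O(T^{-1/4})$. Weak convexity is a lower bound on curvature, whereas the classical unconstrained and large-batch analyses use only an upper bound. We show that whether the upper bound suffices depends on the constraint set. On the cube $[0,1]^d$, we construct a smooth concave objective for which accuracy $1/\mathrm{poly}(d)$ takes $2^{\Omega(d)}$ iterations. On the ball, and on every convex set with smooth boundary, the rate $\tilde O(T^{-1/4})$ persists. For $k$ constraints we prove the rate $\tilde O(T^{-1/(4k)})$. For a range of $k$, this exponent is optimal up to a factor $O(\log\log T)$.

## 1 Introduction

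Adam-type methods are normally run with small mini-batches and constant moment parameters. Alacaoglu, Malitsky and Cevher [1] justified this practice for AMSGrad [15] on the problem
$$\min_{x\in\mathcal X}\ f(x)=\mathbb E_\xi[f(x;\xi)].\tag{1}$$
Their rate $\tilde O(T^{-1/4})$ holds on every closed convex set $\mathcal X$, provided that $f$ is weakly convex. The exponent is optimal for this class [13], so we ask how far the assumption can be changed.

Smoothness consists of two quadratic bounds. The lower one is weak convexity, and the upper one is *weak concavity*. The descent analysis of SGD uses only the upper one, both without constraints and with constraints and growing mini-batches [9]. Weakly concave functions include minima of smooth losses. They also include the negative of a convex loss, which an adversarial attack on a linear model minimizes over a ball or a cube. Does the guarantee of [1] extend to them?

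**Contributions.** Under weak convexity, the shape of $\mathcal X$ is irrelevant. Under weak concavity, it separates polynomial from exponential complexity.

- On the cube, AMSGrad needs $2^{\Omega(d)}$ iterations for a smooth concave objective, for all constant moment parameters and even for its best iterate (Theorem 1).
- On sets with smooth boundary, the rate of [1] holds with no lower curvature bound. With $k$ constraints the rate is $\tilde O(T^{-1/(4k)})$, so $2^{O(d\log d)}$ iterations suffice on the cube (Theorem 2).
- Slightly more than $\log\log T$ constraints already rule out every polynomial rate (Theorem 3, for $\beta_1=0$).

### 1.1 Related work

Davis and Drusvyatskiy [5] proved the rate $T^{-1/4}$ for projected SGD with one sample per step. Momentum was added in [14], and adaptive step sizes in [1]. All three works require weak convexity.

Outside this class, polynomial rates are known for other algorithms. These use auxiliary proximal sequences [11], tuned momentum [3], or an anchored online learner [2]. For the unmodified subgradient method, there are asymptotic results for tame functions [6] and finite-time results for semialgebraic functions [4]. They are not uniform over a curvature class. We know of no earlier separation between constraint sets of the kind proved here.

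| | curvature of $f$ | $\mathcal X$ | mini-batch | guarantee |
|---|---|---|---|---|
| proof of [9] | upper bound | closed convex | growing | $O(\epsilon^{-4})$ samples |
| [1, 5, 14] | lower bound | closed convex | 1 | $\tilde O(T^{-1/4})$ |
| Theorem 1 | concave | cube | 1 | $2^{\Omega(d)}$ iterations needed |
| Theorem 2 | upper bound | smooth boundary | 1 | $\tilde O(T^{-1/4})$ |
| Theorem 2 | upper bound | $k$ constraints | 1 | $\tilde O(T^{-1/(4k)})$ |
| Theorem 3 | concave | $k$ constraints | 1 | at least $T^{-O(\log\log T/k)}$ |

Several of our tools are borrowed. The lower bounds prescribe a trajectory through adversarial noise, as in [7], and use convex interpolation [17]. Their frequency doubling recalls Nesterov's Chebyshev–Rosenbrock function [10], and their use of noise recalls Brownian motors [16]. The upper bound uses sup-convolution [12], log-sum-exp smoothing, and the shifted iterate of heavy-ball analyses [8].

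### 1.2 Notation

The norm $\|\cdot\|$ is Euclidean, $\mathbb B$ is its unit ball, and $\|x\|_H^2=\langle x,Hx\rangle$. We write $P^H_{\mathcal X}$ for projection in $\|\cdot\|_H$, $N_{\mathcal X}$ for the normal cone, and $\partial f$ for the Clarke subdifferential. The expectation given $\xi_1,\dots,\xi_{t-1}$ is $\mathbb E_t$. The distance from $\theta\in\mathbb R$ to $\mathbb Z$ is $|\theta|_\circ$, and $e(\theta)=(\cos2\pi\theta,\sin2\pi\theta)$.

A function $f$ is *$L$-weakly concave* if $f-\frac L2\|\cdot\|^2$ is concave. In that case
$$f(z)\le f(x)+\langle q,z-x\rangle+\tfrac L2\|z-x\|^2\qquad\text{for all }q\in\partial f(x).\tag{2}$$

**Assumption 1.** For some $G,\kappa>0$ and $L\ge1$:

- $f:\mathbb R^d\to\mathbb R$ is $G$-Lipschitz and $L$-weakly concave, and $f\ge f^\star$ on $\mathcal X$.
- The stochastic gradients satisfy $\|g_t\|\le G$ and $q_t:=\mathbb E_tg_t\in\partial f(x_t)$.
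- $\mathcal X=\{x:c_j(x)\le0,\ j=1,\dots,k\}$, where each $c_j$ is convex, 1-Lipschitz and $L$-smooth.
- Every $\nu\in N_{\mathcal X}(x)$ equals $\sum_{j:c_j(x)=0}\mu_j\nabla c_j(x)$ for some $\mu\ge0$ with $\sum_j\mu_j\le\kappa\|\nu\|$.

**Remark 1.** The cube has $k=2d$ and $\kappa=\sqrt d$. We say that $\mathcal X$ has *smooth boundary* if $\mathcal X=\mathcal Y+R\,\mathbb B$ for a closed convex set $\mathcal Y$ and some $R>0$. Then we can take $k=\kappa=1$, provided $L\ge1/R$. Indeed, let $c_1=\psi(\mathrm{dist}(\cdot,\mathcal Y))-R/2$, where $\psi(s)=s^2/(2R)$ for $s\le R$ and $\psi(s)=s-R/2$ otherwise.

## 2 Algorithm and preliminaries

We use AMSGrad exactly as in [1]. Fix $\alpha>0$, $\beta_1,\beta_2\in[0,1)$ and $\delta\in(0,1]$. Start from $x_1\in\mathcal X$, $m_0=v_0=0$ and $\hat v_0=\delta\mathbf 1$. With $\alpha_t=\alpha/\sqrt t$ and $H_t=\mathrm{diag}(\hat v_t^{1/2})$, iterate
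$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,$$
$$\hat v_t=\max(\hat v_{t-1},v_t),\qquad x_{t+1}=P^{H_t}_{\mathcal X}(x_t-\alpha_tH_t^{-1}m_t).$$
The output is $x_{t^*}$, with $t^*$ uniform on $\{1,\dots,T\}$.

**Near stationarity.** Without weak convexity, the Moreau envelope need not be differentiable. We instead measure directly how close $x$ is to an approximate KKT point:
$$\mathcal R(x)=\inf_{z\in\mathbb R^d,\ q\in\partial f(z),\ \mu\ge0}\ \|z-x\|+\Big\|q+\sum_j\mu_j\nabla c_j(z)\Big\|+\sum_j\mu_j|c_j(z)|.\tag{3}$$
For weakly convex $f$, taking $z$ to be the proximal point bounds $\mathcal R$ by a multiple of the norm of the envelope gradient. The theorem of [1] therefore gives $\mathbb E\,\mathcal R(x_{t^*})^2=\tilde O(T^{-1/2})$.

Our lower bounds use the following observation. Let $f$ be smooth and let $u$ be a block of coordinates. Suppose that throughout $x+r\mathbb B$ we have $\|\nabla_uf\|\ge\epsilon$, and $|c_j|\ge1/8$ for every constraint involving $u$. Then
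$$\mathcal R(x)\ge\min\{r,\epsilon/8\}.\tag{4}$$
Indeed, multipliers of total mass $s$ on these constraints leave at least $\epsilon-s$ in the second term of (3). They add at least $s/8$ to the third.

## 3 Convergence analysis

Complete proofs are in Appendix A.

### 3.1 Preliminary results

We first construct a closed curve that visits exponentially many faces of the cube and moves steadily away from each. Put $\varphi_i(\theta)=\max\{0,1-4|\theta-i/4|_\circ\}$ and
$$\gamma(\theta)=\big(2^{-j}\varphi_i(2^j\theta)\big)_{0\le j<n,\ 0\le i<4}\in[0,1]^{4n}.$$
Each coordinate is 1-periodic and 4-Lipschitz. Call the intervals $[l2^{-n-1},(l+1)2^{-n-1})$ *cells*. Let $\iota(\theta)\in\{0,1\}^{4n}$ indicate the coordinates of $\gamma$ that vanish on the whole cell containing $\theta$.

**Lemma 1.** *We have $\langle\iota(\theta),\gamma(\theta)\rangle=0$. If $|\theta-\theta'|_\circ\ge2^{-n}$, then $\langle\iota(\theta),\gamma(\theta')\rangle\ge\frac12|\theta-\theta'|_\circ$.*

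The next lemma lets us design the run first and the objective afterwards. Put $G_0=\min\{G,\sqrt\delta\}$ and $\eta_t=\alpha_t/\sqrt\delta$. Let the $\xi_t$ be i.i.d. Bernoulli$(p)$, with $0<p<1$.

A *script* on a closed convex set $\mathcal X'$ specifies an initial point and vectors $g_{\sigma,\xi}$ of norm at most $G_0/6$. There is one vector for each history $\sigma=(\xi_1,\dots,\xi_{t-1})$ with $t\le T$, and each value $\xi$ of $\xi_t$. When AMSGrad receives these vectors, $\hat v_t=\delta\mathbf 1$, so the update is $x_{t+1}=P_{\mathcal X'}(x_t-\eta_tm_t)$. Let $x_\sigma$ be the resulting iterate, and let $q_\sigma=\mathbb E_\xi g_{\sigma,\xi}$. Given numbers $f_\sigma$, define
$$\mathrm{gap}(\sigma',\sigma)=f_{\sigma'}+\langle q_{\sigma'},x_\sigma-x_{\sigma'}\rangle-f_\sigma.$$

**Lemma 2.** *Suppose that all gaps are nonnegative, and let $r>0$. There is a problem (1) on $\mathcal X'\times[0,1]$ with the following properties.*

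1. *The objective $f$ is concave, and $f(\cdot;0)$ and $f(\cdot;1)$ are $C^\infty$ and $G_0$-Lipschitz.*
2. *With $g_t=\nabla f(x_t;\xi_t)$, the iterates have the form $(x_\sigma,w_\sigma)$.*
3. *Within distance $r$ of $(x_\sigma,w_\sigma)$, the first block of $\nabla f$ lies in $\mathrm{conv}\{q_{\sigma'}:\mathrm{gap}(\sigma',\sigma)\le G_0r\}$.*

For the upper bound, we use the Moreau envelope with its sign reversed.

**Lemma 3.** *Let $\psi$ be $M$-Lipschitz and $L'$-weakly concave. Let $H\succeq\sqrt\delta I$ and $0<\lambda\le\sqrt\delta/(4L')$. Define*
$$F(y)=\max_z\Big\{\psi(z)-\frac1{2\lambda}\|z-y\|_H^2\Big\},$$
*with maximizer $\hat z$, and put $p=H(\hat z-y)/\lambda$. Then $p\in\partial\psi(\hat z)$, the function $F$ is $M$-Lipschitz, and*
$$\psi\le F\le\psi+\frac{\lambda M^2}{2\sqrt\delta},\qquad F(y+b)\le F(y)+\langle p,b\rangle+\frac1{2\lambda}\|b\|_H^2.$$

### 3.2 Main results

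**Theorem 1.** *Let $\alpha,\beta_1,\beta_2,\delta,G$ be arbitrary, let $d\ge d_0(\alpha)$, and let $T\le2^{d/4-2}$. There is a problem on $[0,1]^d$, satisfying Assumption 1 with a $C^\infty$ concave objective, and an initial point, such that with probability $1-O(\alpha^2/d^2)$,*
$$\min_{t\le T}\mathcal R(x_t)\ge c\,(1-\beta_1)^3\,G_0\,d^{-3/2}.$$
*Here $c>0$ is an absolute constant.*

*Proof sketch.* One sample pushes the iterate into a face of the cube, and the projection discards the push. The other sample advances it along $\gamma$. By Lemma 1, their mean is consistent with a concave objective, so the noise drives the iterate around the curve. We use this rotation to turn the gradient in two further coordinates, which never reach the boundary.

**Theorem 2.** *Let Assumption 1 hold and let $T\ge2$. Then*
$$\mathbb E\,\mathcal R(x_{t^*})^2\le C\left(\frac{f(x_1)-f^\star+d}{\sqrt T}+\frac{\log^2T}{T^{1/(2k)}}\right).$$
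*The constant $C$ is polynomial in $\alpha,\alpha^{-1},(1-\beta_1)^{-1},\delta^{-1},G,L,\kappa$, and is independent of $d,k,T$.*

*Proof sketch.* In the interior, $f$ decreases in expectation, up to a momentum correction. A projection can increase $f$ by as much as a whole step decreases it. For each set $S$ of constraints, we penalize $f$ for being *strictly inside* them and take the envelope of Lemma 3. Projections involving only $S$ do not harm this envelope. The Lyapunov function is a soft maximum over all $S$. We choose offsets so that every set attaining nearly the maximum contains all active constraints.

### 3.3 Discussion

**Dependence on the set.** Let $\epsilon_d$ be half the bound in Theorem 1, with the other parameters fixed. Let $T(\mathcal X)$ be the least horizon that guarantees $\mathbb E\,\mathcal R(x_{t^*})\le\epsilon_d$ for all concave problems on $\mathcal X$ satisfying Assumption 1. The two theorems and Remark 1 give
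$$T(\mathbb B)=O(d^8),\qquad 2^{\Omega(d)}\le T([0,1]^d)\le2^{O(d\log d)}.$$

**Dependence on the mini-batch size.** Larger batches remove the obstruction, by the argument of [9]. For projected SGD with step $1/L$, inequality (2) gives
$$f(x_{t+1})\le f(x_t)-\tfrac L4\|x_{t+1}-x_t\|^2+\tfrac1L\|g_t-q_t\|^2.$$
Taking $z=x_t$ and the multipliers of the projection in (3) gives $\mathcal R(x_t)\le C(\|x_{t+1}-x_t\|+\|g_t-q_t\|)$. Batches of size $\mathrm{poly}(d)$ therefore reach $\epsilon_d$ on the cube with $\mathrm{poly}(d)$ samples in total.

**Nature of the example.** The instance depends on the parameters and the horizon, and its noise depends on $x$. The mean $f$ is concave, while the two sample functions need not be. Its weak convexity constant is finite but very large, as [1] requires.

## 4 Applications and extensions

### 4.1 Applications

**RMSprop and SGD with momentum.** Both theorems cover the variant of RMSprop obtained with $\beta_1=0$. They also cover projected SGD with momentum, since the proofs allow a constant $H_t$.

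**Rounded constraints.** Theorem 2 applies with $k=1$ to $\mathcal Y+R\,\mathbb B$ for every closed convex $\mathcal Y$. Enlarging the cube by $R=1/\mathrm{poly}(d)$ thus gives a set on which the complexity is polynomial again.

### 4.2 An extension: few constraints

Theorem 1 uses about $\log T$ constraints. Far fewer are enough, because free coordinates can imitate constrained ones.

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Let $\beta_1=0$, let $T$ be large in terms of $\alpha,\delta,G$, and let $C_0\log\log T\le k\le\sqrt{\log T}$. There is a problem satisfying Assumption 1, with a $C^\infty$ concave objective and $d=O(\log T)$, on which surely*
$$\min_{T/2\le t\le T}\mathcal R(x_t)\ge T^{-C_0\log\log T/k}.$$
*Its constraint set is a cube times a ball, with at most $k$ constraints and $\kappa\le\sqrt k$.*

In this range, the exponent of Theorem 2 cannot be improved by more than a factor $O(\log\log T)$. The exact exponent for a fixed $k\ge2$ remains open.

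## A Proofs

Throughout, $\beta=\beta_1$ and $\bar\beta=\beta/(1-\beta)$.

### Proof of Lemma 1

The first claim follows from the definition of $\iota$. For the second, let $\Delta=|\theta-\theta'|_\circ\in[2^{-n},\frac12]$, and let $j\ge0$ be minimal with $2^j\Delta\ge\frac13$. Then $j\le n-1$ and $2^j\Delta\le\frac23$. Hence $|2^j\theta-2^j\theta'|_\circ\ge\frac13$.

Multiplication by $2^j$ maps the cell of $\theta$ into an arc $[i/4,(i+1)/4]$ modulo 1. Both $\varphi_{i+2}$ and $\varphi_{i+3}$ vanish on this arc, with indices modulo 4. At distance $s$ from the arc, their sum is $\min\{1,4s\}$. The point $2^j\theta'$ has $s\ge\frac13-\frac14$. These two coordinates therefore contribute at least $2^{-j}/3\ge\Delta/2$, and all other contributions are nonnegative. ∎

### Proof of Lemma 2

The extra coordinate records the history. Start it at $\frac12$, and at time $t$ give it the scripted gradient
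$$-(w_\sigma-\tfrac12)-\zeta_t(\xi-p).$$
For sufficiently small $\zeta_1,\dots,\zeta_T>0$, the projection never acts on this coordinate. The extended vectors, still denoted $g_{\sigma,\xi}$, then have norm at most $G_0/5$.

The recursion is linear with nonnegative coefficients. Thus $w_\sigma-\frac12=\sum_{s<t}a_{t,s}\zeta_s(\xi_s-p)$ for fixed numbers $a_{t,s}>0$. Distinct histories, including those of different lengths, give distinct linear forms in $\zeta$. We can therefore choose $\zeta$ so that all $w_\sigma$ are distinct.

Let $\ell_\sigma(x,w)$ be $f_\sigma+\langle q_\sigma,x-x_\sigma\rangle$ plus the tangent line of $-\frac12(w-\frac12)^2$ at $w_\sigma$. For $\sigma'\ne\sigma$,
$$(\ell_{\sigma'}-\ell_\sigma)(x_\sigma,w_\sigma)=\mathrm{gap}(\sigma',\sigma)+\tfrac12(w_\sigma-w_{\sigma'})^2>0.$$
Let $f$ be the convolution of $\min_\sigma\ell_\sigma$ with a symmetric mollifier of radius at most $r$. Take the radius so small that $f=\ell_\sigma$ near each $(x_\sigma,w_\sigma)$. Then $f$ is smooth, concave and $(G_0/5)$-Lipschitz. If $\ell_{\sigma'}$ attains the minimum within distance $2r$ of $(x_\sigma,w_\sigma)$, then $\mathrm{gap}(\sigma',\sigma)\le4G_0r/5$. This proves property 3.

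Next, choose a smooth $\psi$ with $\nabla\psi(x_\sigma,w_\sigma)=g_{\sigma,1}-g_{\sigma,0}$ and $\|\nabla\psi\|\le4G_0/5$. To obtain it, multiply the linear function centred at each point by a radial cutoff $\chi\in[0,1]$ with $s|\chi'(s)|\le1$, using disjoint supports. Then $f(\cdot;\xi)=f+(\xi-p)\psi$ has mean $f$, is $G_0$-Lipschitz, and reproduces the script. ∎

### Proof of Lemma 3

The inclusion is the optimality condition. The Lipschitz property and the two-sided bound follow from $F(y)=\max_h\{\psi(y+h)-\|h\|_H^2/(2\lambda)\}$.

For the last claim, write $z=\hat z+h$. By (2),
$$\psi(z)-\frac{\|z-y-b\|_H^2}{2\lambda}\le F(y)+\langle p,b\rangle+\frac{\|h\|_H^2}{4\lambda}-\frac{\|h-b\|_H^2}{2\lambda}.$$
Now use $\|h\|_H^2\le2\|h-b\|_H^2+2\|b\|_H^2$. ∎

### Proof of Theorem 1

Let $n=\lfloor(d-3)/4\rfloor$, so that $T\le2^n$. We script points $(z,u)\in[0,1]^{4n}\times[-\frac12,\frac12]^2$, where the last two coordinates have been recentred. Unused coordinates receive zero gradient. Set
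$$p=\frac{1-\beta}2,\qquad\lambda=\frac{(1-\beta)G_0}{30\sqrt n},\qquad\omega=\frac{(1-\beta)\lambda}{1024\,n},\qquad\epsilon=\frac{p\,\omega}{16}.$$

**The script.** Let $h_t=2^{-n}\lfloor2^n\omega\eta_t\rfloor$, $\theta_1=0$ and $\theta_{t+1}=\theta_t+\xi_th_t$. Start at $(\gamma(0),0)$ and prescribe
$$m_t^z=\begin{cases}\lambda\,\iota(\theta_t),&\xi_t=0,\\ \big(\gamma(\theta_t)-\gamma(\theta_t+h_t)\big)/\eta_t,&\xi_t=1,\end{cases}\qquad g_t^z=\frac{m_t^z-\beta m_{t-1}^z}{1-\beta},\qquad g_t^u=-\epsilon\,e(\theta_t).$$
When $\xi_t=0$, the projection cancels the step in $z$. Hence $z_t=\gamma(\theta_t)$ for all $t$. When $\xi_t=1$, we have $\|m_t^z\|_\infty\le4\omega\le\lambda$. In both cases $\|g_t\|\le4\sqrt n\lambda/(1-\beta)+\epsilon\le G_0/6$.

**The gaps.** The vector $m_{t-1}^z$ either equals $\lambda\iota(\theta_t)$ or has sup-norm at most $4\omega$. Since $1-p-\beta=(1-\beta)/2$ and $p+\beta\le1$,
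$$q_\sigma^z=a_\sigma\lambda\,\iota(\theta_\sigma)+b_\sigma,\qquad a_\sigma\ge\tfrac12,\qquad\|b_\sigma\|_\infty\le\frac{4\omega}{1-\beta}.$$
Take $f_\sigma=-\epsilon\langle e(\theta_\sigma),u_\sigma\rangle$. The distance $\Delta=|\theta_\sigma-\theta_{\sigma'}|_\circ$ is zero or at least $2^{-n}$. Also $\|z_\sigma-z_{\sigma'}\|_1\le16n\Delta$ and $\|u_\sigma\|\le1$. Lemma 1 gives
$$\begin{aligned}\mathrm{gap}(\sigma',\sigma)&=\langle q^z_{\sigma'},z_\sigma-z_{\sigma'}\rangle+\epsilon\langle e(\theta_\sigma)-e(\theta_{\sigma'}),u_\sigma\rangle\\&\ge\Big(\frac\lambda4-\frac{64n\omega}{1-\beta}-2\pi\epsilon\Big)\Delta\ \ge\ \frac{\lambda\Delta}8.\end{aligned}$$

Apply Lemma 2 with $r=\lambda/(48G_0)\in[\epsilon,\frac18]$. A gap of at most $G_0r$ forces $\Delta\le\frac16$. Thus $\langle-\nabla_uf,e(\theta_t)\rangle\ge\epsilon/2$ within distance $r$ of $x_t$. By (4),
$$\mathcal R(x_t)\ge\epsilon/16\qquad\text{whenever }\|u_t\|\le\tfrac14.\tag{5}$$

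**The block $u$ stays inside.** Write $e_s=e(\theta_s)$. As long as the projection does not act on $u$, we have $u_{t+1}=-\sum_{s\le t}\eta_sm_s^u$. We also have $g_s^u=m_s^u+\bar\beta(m_s^u-m_{s-1}^u)$ and $\|m_s^u\|\le\epsilon$. Summation by parts gives
$$\|u_{t+1}\|\le\epsilon\Big\|\sum_{s\le t}\eta_se_s\Big\|+\epsilon\bar\beta\eta_1.$$
Decompose
$$p\omega\sum_{s\le t}\eta_se_s=\sum_{s\le t}\xi_sh_se_s+\sum_{s\le t}\xi_s(\omega\eta_s-h_s)e_s+\omega\sum_{s\le t}(p-\xi_s)\eta_se_s,$$
and put $Q=\omega^2\sum_{s\le T}\eta_s^2\le2\alpha^2/n^2$.

- The first sum is a Riemann sum for $\int_0^{\theta_{t+1}}e(\theta)\,d\theta$. Its norm is at most $1/\pi+\pi Q$.
- The second has norm at most $T2^{-n}\le1$.
- The third is a martingale. By Doob's inequality, its norm stays at most 1 for all $t\le T$, with probability at least $1-Q$.

On this event, and for large $n$, the three norms total at most 3. Hence $\|u_{t+1}\|\le\frac3{16}+\alpha n^{-3/2}\le\frac14$, and the projection never acts on $u$. Inequality (5) finishes the proof. ∎

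### Proof of Theorem 2

The letter $C$ denotes constants of the kind allowed in the statement. Put $\alpha_0=\alpha$, $x_0=x_1$, $D_t=\alpha_tH_t^{-1}$ and $\varepsilon_t=\|D_{t-1}-D_t\|$. The diagonal matrices $H_t$ are nondecreasing, with entries in $[\sqrt\delta,\max\{G,1\}]$. Therefore $\sum_t\varepsilon_t\le\operatorname{tr}D_0\le Cd$.

With $\nu_1=0$, the optimality condition of the projection reads
$$x_{t+1}=x_t-D_t(m_t+\nu_{t+1}),\qquad\nu_{t+1}\in N_{\mathcal X}(x_{t+1}).$$
From $\langle\nu_{t+1},x_t-x_{t+1}\rangle\le0$ we get $\|\nu_{t+1}\|_{D_t}\le\|m_t\|_{D_t}$. Hence $\|\nu_{t+1}\|\le C$, and the multipliers of $\nu_{t+1}$ sum to at most a constant $K$. The shifted iterate $y_t=x_t-\bar\beta D_{t-1}m_{t-1}$ satisfies
$$y_{t+1}-y_t=-D_{t-1}(g_t+\nu_{t+1})+(D_{t-1}-D_t)\Big(\frac{m_t}{1-\beta}+\nu_{t+1}\Big).\tag{6}$$

For $S\subseteq\{1,\dots,k\}$, define
$$f_S=f+K\min\{0,\min_{j\in S}c_j\},\qquad f_\emptyset=f.$$
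This function is $(G+K)$-Lipschitz and $L'$-weakly concave, with $L'=L(1+K)$.

**Step 1: epochs.** Fix a power of two $T_0\le T$, and let $T_1=\min\{2T_0,T+1\}$. Set
$$a=\alpha_{T_0},\quad B=k+\log T,\quad\lambda_0=Ba,\quad\lambda_k=\frac{\sqrt\delta}{4L'},\quad\vartheta=\Big(\frac{\lambda_0}{\lambda_k}\Big)^{1/k},\quad\lambda_i=\vartheta^{k-i}\lambda_k.$$
For $T_0\le t<T_1$, the points $x_{t-1},x_t,x_{t+1},y_t,y_{t+1}$ are within distance $Ca$ of each other. We will show that, with the same constant $C_3$ in every epoch,
$$\sum_{t=T_0}^{T_1-1}\alpha_t\mathbb E\,\mathcal R(x_t)^2\le C_3\,\mathbb E[f(x_{T_0})-f(x_{T_1})]+C\Big(1+T_0a\vartheta+\sum_{t=T_0}^{T_1-1}\mathbb E\varepsilon_t\Big).\tag{7}$$
If $\vartheta>\frac12$, this follows from $\mathcal R\le G$ and $|f(x_{T_0})-f(x_{T_1})|\le CT_0a$. So assume $\vartheta\le\frac12$. Then $a\le\lambda_0\le\vartheta\lambda_i\le\vartheta$ for $i\ge1$.

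**Step 2: the Lyapunov function.** Let $\tau=C_1a$ and $b_i=C_2\sum_{l<i}\lambda_l$, so that $b_i\le2C_2\vartheta\lambda_i$. The constant $C_1$ is specified in Step 5, independently of $C_2$.

For $S\ne\emptyset$, let $F_t^S$ be the envelope of Lemma 3 with $\psi=f_S$, $H=H_{t-1}$ and $\lambda=\lambda_{|S|}$. Let $\hat z_t^S$ and $p_t^S$ be its maximizer and its vector $p$ at $y_t$. Put $p_t^\emptyset=q_t$, and define
$$V_t^\emptyset=f(x_t)+\bar\beta\big(f(x_t)-f(x_{t-1})\big),\qquad V_t^S=F_t^S(y_t)+b_{|S|},\qquad\Phi_t=\tau\log\sum_Se^{V_t^S/\tau}.$$
All these quantities are determined before $g_t$ is drawn. By Lemma 3, for every $S$,
$$-Ca\le V_t^S-f_S(x_t)-b_{|S|}\le C\lambda_{|S|}.\tag{8}$$
Since $f_S\le f$ and $\tau k\le C_1\lambda_0$, it follows that $|\Phi_t-f(x_t)|\le C$ for $T_0\le t\le T_1$.

**Step 3: leading sets.** Call $S$ *leading* at time $t$ if $V_t^S\ge\max_{S'}V_t^{S'}-B\tau$. Leading sets have three properties.

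*(i) A leading set contains every constraint that is active at $x_t$ or $x_{t+1}$.*

Suppose that $j\notin S$ is such a constraint. Then $c_j(x_t)\ge-Ca$, so $f_{S\cup\{j\}}(x_t)\ge f_S(x_t)-Ca$. By (8),
$$V_t^{S\cup\{j\}}-V_t^S\ge(C_2-C)\lambda_{|S|},$$
where $C$ is independent of $C_1$ and $C_2$. Choose $C_2=C+C_1+1$. The difference then exceeds $C_1\lambda_0=B\tau$, so $S$ is not leading.

*(ii) If $S\ne\emptyset$ is leading, then $f(x_t)-F_t^S(y_t)\le C\vartheta\lambda_{|S|}$.*

This follows from $V_t^S\ge V_t^\emptyset-B\tau\ge f(x_t)-C\lambda_0$ and the bound on $b_{|S|}$.

*(iii) If $S$ is leading, then $\mathcal R(x_t)\le C(\|p_t^S\|+\vartheta)$.*

For $S=\emptyset$, take $z=x_t$ and $\mu=0$ in (3). Otherwise take $z=\hat z_t^S$, which satisfies $\|z-x_t\|\le C(\|p_t^S\|+a)$. By the Clarke sum and minimum rules,
$$p_t^S=q+\sum_j\mu_j\nabla c_j(z),\qquad q\in\partial f(z),\quad\mu\ge0,\quad\sum_j\mu_j\le K.$$
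Here $\mu_j>0$ only if $c_j(z)$ attains the minimum in the definition of $f_S$. Consequently,
$$\sum_j\mu_j|c_j(z)|\le f(z)-f_S(z)\le G\|z-x_t\|+f(x_t)-F_t^S(y_t).$$
Now apply (ii).

**Step 4: descent for leading sets.** We claim that every leading $S$ satisfies
$$V_{t+1}^S-V_t^S\le U^S+C(a\vartheta+\varepsilon_t),\qquad U^S=-\tfrac14\|p_t^S\|_{D_{t-1}}^2-\langle p_t^S,D_{t-1}(g_t-q_t)\rangle.\tag{9}$$

If $S=\emptyset$, then $\nu_t=\nu_{t+1}=0$ by (i). Apply (2) at $x_t$, with $z=x_{t+1}$ and with $z=x_{t-1}$:
$$\begin{aligned}V_{t+1}^\emptyset-V_t^\emptyset&=\frac{f(x_{t+1})-f(x_t)+\beta\big(f(x_{t-1})-f(x_t)\big)}{1-\beta}\\&\le\frac{\langle q_t,-D_tm_t+\beta D_{t-1}m_{t-1}\rangle}{1-\beta}+Ca^2\\&\le-\langle q_t,D_{t-1}g_t\rangle+C(a^2+\varepsilon_t).\end{aligned}$$
This implies (9).

Now let $S\ne\emptyset$. Abbreviate $\lambda=\lambda_{|S|}$, $p=p_t^S$ and $H=H_{t-1}$. By (i), the multipliers $\mu$ of $\nu_{t+1}$ are supported on $S$. Apply (2) to $f$ at $x_t$ and to the active $c_j$ at $x_{t+1}$. For every $z$, this gives
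$$f_S(z)\le f(z)+\sum_j\mu_jc_j(z)\le f(x_t)+\langle q_t+\nu_{t+1},z-y_t\rangle+L'\|z-y_t\|^2+Ca.$$
Take $z=\hat z_t^S=y_t+\lambda H^{-1}p$. Then $f_S(z)=F_t^S(y_t)+\frac\lambda2\|p\|_{H^{-1}}^2$ and $L'\|z-y_t\|^2\le\frac\lambda4\|p\|_{H^{-1}}^2$. Dividing by $\lambda$ and using (ii), we obtain
$$\langle q_t+\nu_{t+1},H^{-1}p\rangle\ge\tfrac14\|p\|_{H^{-1}}^2-C\vartheta.$$
Since $H_t\succeq H_{t-1}$, we have $F_{t+1}^S\le F_t^S$. Lemma 3 and (6) therefore give
$$V_{t+1}^S-V_t^S\le-\langle p,D_{t-1}(g_t+\nu_{t+1})\rangle+C\varepsilon_t+Ca^2/\lambda.$$
The last two inequalities and $a/\lambda\le\vartheta$ prove (9).

**Step 5: combining the sets.** For every $S$, Lipschitz continuity and the monotonicity of the envelopes in $t$ give $V_{t+1}^S-V_t^S\le Ca$. For leading $S$, Cauchy–Schwarz gives $|U^S|\le C\sqrt a\,\|p_t^S\|_{D_{t-1}}\le Ca$. These constants involve neither $C_1$ nor $C_2$. Choose $C_1$ so that
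$$V_{t+1}^S-V_t^S\le\tau,\qquad|U^S|\le\tau,\qquad(U^S)^2\le\tfrac\tau8\|p_t^S\|_{D_{t-1}}^2.$$

For sets that are not leading, put $U^S=\tau$. Let $\pi_S=e^{(V_t^S-\Phi_t)/\tau}$. These weights sum to 1, and the sets that are not leading have total weight at most $2^ke^{-B}\le1/T\le\frac12$. We use $\log s\le s-1$, and $e^s\le1+s+s^2$ for $|s|\le1$, to obtain
$$\Phi_{t+1}-\Phi_t\le C(a\vartheta+\varepsilon_t)+\sum_S\pi_S\Big(U^S+\frac{(U^S)^2}\tau\Big).$$
The conditional expectation of the sum is at most
$$\frac{2\tau}T-\frac18\sum_{S\text{ leading}}\pi_S\|p_t^S\|_{D_{t-1}}^2.$$
By (iii), it follows that
$$\mathbb E_t\Phi_{t+1}\le\Phi_t-\frac{\alpha_t}{C_3}\mathcal R(x_t)^2+C\Big(a\vartheta+\mathbb E_t\varepsilon_t+\frac1T\Big).$$
Summing over the epoch and using $|\Phi_t-f(x_t)|\le C$ proves (7).

Finally, $B^{1/k}\le2(1+\log T)$, so $T_0a\vartheta\le CT^{1/2-1/(2k)}\log T$. Sum (7) over the at most $1+\log_2T$ epochs. The values of $f$ telescope. Use $\alpha_t\ge\alpha_T$ and divide by $T\alpha_T=\alpha\sqrt T$. ∎

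### Proof of Theorem 3

A *loop* consists of a 1-periodic piecewise linear curve $x(\theta)\in\mathbb R_+^{l}\times\mathbb R^{l'}$ and a 1-periodic force $\nu(\theta)\ge0$. The force is supported on those of the first $l$ coordinates that vanish at $x(\theta)$. We call the first $l$ coordinates *constrained* and the others *free*. With $\dot x$ the right derivative, put
$$\Gamma(\theta,\theta')=\langle\nu(\theta)-\dot x(\theta),\,x(\theta')-x(\theta)\rangle,\qquad\Delta=|\theta-\theta'|_\circ.$$

**Lemma 4.** *There is an absolute integer constant $C$ with the following property. Let $n\ge2$ be a power of two and let $I=n^C$. There is a loop with $l=2\log_2(4n)$ and $l'=4n$, linear between consecutive multiples of $2^{-n}/(32n)$, such that $\|x\|,\|\dot x\|,\|\nu\|\le2^nI$ and*
$$\Gamma\ge-I\Delta\quad\text{always},\qquad\Gamma\ge\Delta\quad\text{if }\Delta\ge I2^{-n}.$$

*Proof.* Divide each cell, of length $\Theta=2^{-n-1}$, into $16n$ equal half-open ticks. Assign four consecutive ticks to each coordinate $i$ of $\gamma$. Choose distinct sets $Z_i\subset\{1,\dots,l\}$ of size $l/2$, one for each $i$. This is possible because $\binom l{l/2}\ge2^{l/2}=4n$. Put $V=256n$.

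The loop is $x=(y,\gamma+s)$. By default $y=\Theta\mathbf 1$ and $\nu=0$, and $s$ vanishes at the ends of every cell. In a cell with $\iota_i=0$, let $s_i=0$. In a cell with $\iota_i=1$, do the following.

- The coordinates of $y$ in $Z_i$ fall linearly to 0 during the first tick of $i$. They stay there during its second tick and return during its third.
- During that second tick, $\nu=(16nV/\Theta)\mathbf 1_{Z_i}$.
- We set $\dot s_i=(16n-1)V$ during that second tick, and $\dot s_i=-V$ in the rest of the cell.

Let primes denote values at $\theta'$. Then
$$\Gamma=\big[\langle\nu,y'-y\rangle-\langle\dot s,\gamma'-\gamma\rangle\big]-\langle\dot\gamma,\gamma'-\gamma\rangle-\langle\dot\gamma+\dot s,s'-s\rangle-\langle\dot y,y'-y\rangle.$$
The bracket equals $V\langle\iota,\gamma'\rangle$, except in the second tick of an $i$ with $\iota_i=1$. There it has the extra term
$$16nV\Big(\Theta^{-1}\sum_{j\in Z_i}y_j'-\gamma_i'\Big).$$
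This term is nonnegative. Indeed, if $\gamma_i'>0$, then $\iota_i(\theta')=0$. The coordinates lowered at $\theta'$ then lie in one other set $Z_{i'}$. So some $j\in Z_i$ has $y_j'=\Theta$, while $\gamma_i'\le1$.

The term after the bracket is at least $-64n\Delta$. The curves $s$ and $y$ have speed at most $\mathrm{poly}(n)$ and norm at most $\mathrm{poly}(n)\Theta$. Hence
$$\Gamma\ge256n\langle\iota,\gamma'\rangle-64n\Delta-\mathrm{poly}(n)\min\{\Delta,\Theta\}.$$
For large $C$, both inequalities follow from Lemma 1. The norm bounds are immediate from the construction. ∎

**Parameters.** Let $C_1$ be a large absolute constant, and let $C_0=28C_1$. Let $n$ be the power of two in $[n_0,2n_0)$, where $n_0=C_1\log T\log\log T/k$. For large $T$, we have $k\le n\le\log T$.

Put $A=2^n/(2I)$, which is an integer with $A\ge2^{n/2}$. Let $b$ be minimal with $A^b\ge\sqrt T$. Then $b\le3\log T/n$, so $b\log n\le3k/C_1$. Define $n'$ by $2^{n'}=64nI$, and put $N=A^b2^{n'}$. Then $\sqrt T\le N\le2^{2n}\sqrt T$.

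From now on $\theta,\theta'\in N^{-1}\mathbb Z$, and dots denote forward difference quotients on this grid.

**Stacking loops.** For $0\le a<b$, stage $a$ is the curve $I^aA^{-a}x(A^a\theta)$ with force $I^a\nu(A^a\theta)$, where $(x,\nu)$ comes from Lemma 4. Its breakpoints lie on the grid, so its difference quotients are right derivatives.

Stage $b$ is rescaled in the same way from the curve $\gamma$ with $n'$ in place of $n$. All its coordinates are constrained, and its force is $256n'\iota$. Since $A^b\theta\in2^{-n'}\mathbb Z$, Lemma 1 shows that before rescaling it has $\Gamma\ge(128n'-64n')\Delta\ge\Delta$.

Let $\Gamma_a$ be the contribution of stage $a$, and let $\Delta_a=\mathrm{dist}(\theta-\theta',A^{-a}\mathbb Z)$. We claim that
$$\sum_{a'\ge a}\Gamma_{a'}\ge I^{2a}\Delta_a.$$
We have just shown this for $a=b$. For the downward induction step there are two cases.

- If $A^a\Delta_a\ge1/(2A)=I2^{-n}$, then $\Gamma_a\ge I^{2a}\Delta_a$, and the remaining sum is nonnegative.
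- Otherwise $\Delta_{a+1}=\Delta_a$, and the sum is at least $(I^{2a+2}-I^{2a+1})\Delta_a\ge I^{2a}\Delta_a$.

Concatenate the stages, and append two free coordinates $u=e(\theta)/10$. These contribute at least $-(2\pi)^2\Delta/100\ge-\Delta/2$. The resulting curve and force, again denoted $(x,\nu)$, satisfy
$$\Gamma\ge\Delta/2.$$
There are $O(b\log n)$ constrained coordinates and $O(\log T)$ coordinates in all. For large $C_1$ we have $I^b\le2^k\le2^n$. Hence $\|x\|,\|\dot x\|,\|\nu\|\le2^{4n}$ for large $T$.

**The script.** Restrict each constrained coordinate to $[0,1]$, and restrict the free coordinates jointly to $\mathbb B$. Add a coordinate $\zeta\in[0,1]$. Including the coordinate added by Lemma 2, there are at most $k$ constraints when $C_1$ is large. The gradients of active constraints are orthonormal, so $\kappa\le\sqrt k$.

Take $p=\frac12$ and $\varrho=2^{-5n}$. Start at $(\varrho x(0),0)$ with $\theta_1=0$. For $t<T/4$, let $g_t=0$. For $t\ge T/4$, put $s_t=\varrho/(N\eta_t)$ and $g_t^\zeta=-G_0/12$, and prescribe the other coordinates as follows.

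- If $\xi_t=1$, their gradient is $-s_t\dot x(\theta_t)$. The iterate moves to $\varrho x(\theta_{t+1})$, with $\theta_{t+1}=\theta_t+1/N$.
- If $\xi_t=0$, their gradient is $s_t\nu(\theta_t)$. The projection cancels the step, and $\theta_{t+1}=\theta_t$.

For large $T$, we have $2^{-8n}\le s_t\le2^{-5n}\sqrt\delta/\alpha$. Hence $\|g_t\|\le G_0/6$. Also $\zeta_t=1$ for all $t\ge T/2$.

Take $f_\sigma=-G_0\zeta_\sigma/12$. If $\sigma'$ belongs to a time before $T/4$, then $\mathrm{gap}(\sigma',\sigma)=G_0\zeta_\sigma/12\ge0$. If it belongs to a later time $t'$, then
$$\mathrm{gap}(\sigma',\sigma)=\tfrac12s_{t'}\varrho\,\Gamma(\theta_{\sigma'},\theta_\sigma)\ge\tfrac14\,2^{-13n}\,|\theta_{\sigma'}-\theta_\sigma|_\circ.$$

Apply Lemma 2 with $r=2^{-14n}$, and let $\sigma$ belong to a time $t\ge T/2$. A gap of at most $G_0r$ forces $t'\ge T/4$ and $|\theta_{\sigma'}-\theta_\sigma|_\circ\le\frac16$. For such $\sigma'$, we have $q_{\sigma'}^u=-s_{t'}\dot e(\theta_{\sigma'})/20$. The vector $\dot e(\theta_{\sigma'})$ has norm at least 4, and makes an angle of at most $\pi/3$ with $\dot e(\theta_\sigma)$.

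Therefore $\|\nabla_uf\|\ge2^{-8n}/10$ within distance $r$ of $x_t$. The only constraint involving $u$ is the ball, and the free coordinates of $x_t$ have norm at most $2^{-n}$. By (4),
$$\mathcal R(x_t)\ge2^{-14n}\ge T^{-C_0\log\log T/k}.\qquad∎$$
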